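# IMPORTANCE SAMPLING WITH SEVERAL EXPONENTIAL TWISTS FOR QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the asymptotic variance of an importance sampling estimator of the $p$'th quantile can be lowered by using $k$ exponential twists instead of one. The twists, the allocation of replications and the linear combination of the output are all optimized, with the likelihood ratios available as control variates. For the normal distribution, as $p\to1$ and uniformly in $k$, the best variance is asymptotically $(2/\pi)\arctan\sqrt{t/k}$ times that of Glynn's single twist, where $t=\log(1/(1-p))$. The lower bound rests on a bandwidth inequality, with sharp leading constant, for combinations of $k$ shifted Gaussians. For a sum of $m$ i.i.d. variables with a bounded density, with $p=1-e^{-\beta m}$ and Glynn's twist interior to the parameter domain, the single twist is asymptotically optimal if and only if $k=o(m)$.

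Keywords: quantiles, importance sampling, exponential twisting, control variates.

## 1 Introduction

Consider a random variable $X$ with distribution function $F$, density $f$ and cumulant generating function $\phi$, and write $\alpha=F^{-1}(p)$. Each $\theta$ with $\phi(\theta)<\infty$ defines an exponential twist
$$F_\theta(dx)=q_\theta(x)F(dx),\qquad q_\theta(x)=\exp(\theta x-\phi(\theta)).$$
For $p$ near 1, Glynn (1996) proposed sampling from the twist whose parameter is the positive root of
$$\theta\phi'(\theta)-\phi(\theta)=t,\qquad t=\log\frac1{1-p},\tag{1}$$
and he compared four estimators of $\alpha$ built from that sample.

The four estimators differ only in how they use the fact that the likelihood ratio has mean one. But a simulator who can solve (1) knows $\phi$, and so has one such fact for every $\theta$. This raises a question. *If $k$ twists may be used and their output combined optimally, how much can be gained over Glynn's estimator?*

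Throughout, variance means the variance in the central limit theorem for a fixed design, and the estimators are those of Section 2. For the normal distribution we find the answer to first order (Theorem 3). As $p\to1$, the best $k$ twists multiply Glynn's variance by
$$\frac2\pi\arctan\sqrt{t/k}\;(1+o(1)).$$
So it takes about $t$ twists to halve the variance. At a fixed level $p$, the best variance decays only as $(\pi k)^{-1/2}$. We also find the minimax constant for a fixed range of upper quantiles. For i.i.d. sums with a bounded density, in Glynn's asymptotic regime and with his twist interior to the domain of $\phi$, gains begin exactly when $k$ is of the order of the number of summands (Theorem 4).

The way to combine several samplers is well understood; see Veach and Guibas (1995), Owen and Zhou (2000), Tan (2004) and Kondapaneni et al. (2019). He and Owen (2014) optimize the allocation among given samplers, and Beh and Morio (2026) find optimal sampling densities for several expectations at once. Sadowsky (1993) proves the logarithmic optimality of a single twist for sums, and Glasserman and Juneja (2008) use mixtures of twists to obtain logarithmic efficiency over a range of thresholds. Sharper asymptotics for Glynn's estimator are in Li, Kaplan and Nakayama (2024). Blanchet and Glynn (2006) improve on a fixed twist by making it state-dependent, which leaves the family studied here. I know of no earlier determination of the best variance as a function of the number of twists. On the analytic side, the closest result is the Bernstein inequality of order $\sqrt k$ for shifted Gaussians due to Erdélyi (2006). Theorem 2 supplies the sharp leading constant in $L^2$.

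## 2 The Basic Estimators

A *design* with $k$ twists consists of parameters $\theta_1,\dots,\theta_k$ and fractions $\nu_j>0$ that sum to one. We draw $n_j\sim\nu_jn$ replications $X_{ji}$ from $F_{\theta_j}$, all independent. Put
$$q=\sum_j\nu_jq_{\theta_j},\qquad \mathcal C=\operatorname{span}(1,q_{\theta_1},\dots,q_{\theta_k}).$$
Every $g\in\mathcal C$ has a known mean $Eg(X)$. If $\sum_j\nu_jq_{\theta_j}\psi_j=I(\cdot>x)-g$, then
$$Eg(X)+\sum_{j=1}^k\frac{\nu_j}{n_j}\sum_{i=1}^{n_j}\psi_j(X_{ji})\tag{2}$$
is unbiased for $P(X>x)$. This form includes multiple importance sampling with arbitrary weight functions, with or without control variates from $\mathcal C$.

Write $\bar F_{n,g}(x)$ for (2) with $\psi_j=(I(\cdot>x)-g)/q$, and let
$$\alpha_{n,g}=\inf\{x:\bar F_{n,g}(x)\le1-p\}.$$
For $k=1$, the constants $g=1,\ 0,\ 1-p,\ -p$ give Glynn's four estimators $\tilde\alpha_{1n},\dots,\tilde\alpha_{4n}$. Set
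$$\sigma^2=\frac1{f(\alpha)^2}\inf_{g\in\mathcal C}E\,\frac{(I(X>\alpha)-g(X))^2}{q(X)}.\tag{3}$$
The following theorem is essentially known (Owen and Zhou (2000), Kondapaneni et al. (2019)). It identifies (3) as the variance of the design.

**Theorem 1** *Suppose that $f$ is continuous and positive at $\alpha$ and that $\sigma^2<\infty$.*

*(a) For $x=\alpha$, every estimator (2) satisfies $\lim n\operatorname{Var}\ge f(\alpha)^2\sigma^2$.*

*(b) If $g$ attains the infimum in (3), then $n^{1/2}(\alpha_{n,g}-\alpha)\Rightarrow\sigma N(0,1)$.*

**Proof:** Let $\mu_j$ be the mean of $\psi_j$ under $F_{\theta_j}$. By Cauchy–Schwarz,
$$\lim n\operatorname{Var}=\sum_j\nu_jE\,q_{\theta_j}(\psi_j-\mu_j)^2\ge E\,\frac{\big(I(X>\alpha)-g-\sum_j\nu_j\mu_jq_{\theta_j}\big)^2}{q},$$
which gives (a).

For the minimizing $g$, bounding each variance by a second moment gives the reverse inequality. So $n^{1/2}(\bar F_{n,g}(\alpha)-(1-p))\Rightarrow f(\alpha)\sigma N(0,1)$. The event $\{\alpha_{n,g}\le\alpha+yn^{-1/2}\}$ equals $\{\bar F_{n,g}(\alpha+yn^{-1/2})\le1-p\}$. Since $1/q$ is bounded near $\alpha$, the variable $n^{1/2}(\bar F_{n,g}(\alpha+yn^{-1/2})-\bar F_{n,g}(\alpha))$ has variance tending to 0 and mean tending to $-yf(\alpha)$. This gives (b). □

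Let $V_k(p)$ be the infimum of $\sigma^2$ over all designs with at most $k$ twists. Let $V_G(p)$ be the asymptotic variance of Glynn's preferred estimator $\tilde\alpha_{2n}$ under the twist (1). Clearly $V_k\le V_G$. The design may depend on $F$ and $p$ in any way, so lower bounds on $V_k$ cover every rule for selecting a design.

## 3 The Normal Distribution

Let $X$ be $N(0,1)$ and $p\ge1/2$; the case $p<1/2$ is symmetric. The overall sampling density is $\tilde f=\sum_j\nu_jf(\cdot-\theta_j)$. Substituting $x=\alpha+y$ in (3) gives
$$\sigma^2=\inf_G\int\frac{(a(y)-G(y))^2}{\tilde f(\alpha+y)}\,dy,\qquad a(y)=e^{-\alpha y-y^2/2}I(y>0).\tag{4}$$
Here $G$ ranges over the span of $e^{-(y+\alpha-\theta_j)^2/2}$, $0\le j\le k$, with $\theta_0=0$. The question is thus how well shifted Gaussians can approximate a function with a jump, and this depends on how high a frequency they can reach.

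Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\hat h(\xi)=(2\pi)^{-1/2}\int h(y)e^{-i\xi y}dy$. We use the transform of Bargmann (1961), scaled as
$$Bh(w)=(2\pi)^{-1/2}\pi^{-1/4}e^{-w^2/4}\int h(y)e^{wy-y^2/2}dy,\qquad w=u-i\xi .$$
It maps $L^2(\mathbb R)$ isometrically onto the entire functions in $L^2(e^{-|w|^2/2}du\,d\xi)$, and it sends the Hermite function $e_n$ to a multiple of $w^n$. Let $\rho_h$ be the measure $|Bh(w)|^2e^{-|w|^2/2}du\,d\xi$. By Plancherel's theorem,
$$\text{the marginals of }\rho_h\text{ in }u\text{ and }\xi\text{ are }|h|^2*N(0,\tfrac12)\text{ and }|\hat h|^2*N(0,\tfrac12).\tag{5}$$

**Theorem 2** *Let $G$ be a linear combination of $e^{-(y-c_j)^2/2}$, $1\le j\le k$, with arbitrary real $c_j$. Then for all $s\ge0$,*
$$\int_{|\xi|>\sqrt{2k}+3+s}|\hat G(\xi)|^2d\xi\le2e^{-s^2}\|G\|^2 .$$

**Proof:** We use Theorem 2.2.1′ of Hörmander (1965), in one variable. Suppose $\Psi$ is subharmonic on $\mathbb C$, and $\partial\bar\partial\Psi\ge c$ as distributions, with $c$ continuous and positive. Then, whenever the right side below is finite, $\bar\partial U=v$ has a solution with
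$$\int|U|^2e^{-\Psi}\le\int|v|^2e^{-\Psi}/c .$$
Our weight is of the type that Berndtsson and Ortega-Cerdà (1995) used for interpolation.

Let $R=\sqrt{2k+2}$. Put $\Gamma(\tau)=\tau-1-\log\tau$ for $\tau<1$ and $\Gamma(\tau)=0$ otherwise, and define
$$\Psi(w)=\frac{|w|^2}2-\sum_{j=1}^k\Gamma\Big(\frac{|w-c_j|^2}{R^2}\Big).$$
Since $\Gamma\ge0$ and $\Gamma(1)=\Gamma'(1)=0$, this weight has the following properties.

- $\Psi\le|w|^2/2$, with equality when $|\xi|\ge R$.
- $\partial\bar\partial\Psi\ge\frac12-k/R^2>0$.
- $e^{-\Psi}$ is not integrable near any $c_j$.

We may therefore take $c$ equal to $\frac12$ on $|\xi|\ge R+1$.

Define $h$ by $\hat h=\hat G\,I(|\xi|>\sqrt{2k}+3+s)$, and let $M=\rho_h(|\xi|\le R+2)$. Since $R+2\le\sqrt{2k}+3$, (5) gives $M\le\frac12e^{-s^2}\|h\|^2$.

Let $\chi$ be 0 for $|\xi|\le R+1$, be 1 for $|\xi|\ge R+2$, and be linear in $|\xi|$ in between. Then $|\bar\partial\chi|\le\frac12$. Solving $\bar\partial U=Bh\cdot\bar\partial\chi$ gives
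$$\int|U|^2e^{-|w|^2/2}\le\int|U|^2e^{-\Psi}\le M/2 .$$
The function $\chi Bh-U$ is entire and square integrable, so it equals $Bh_1$ for some $h_1\in L^2(\mathbb R)$. Moreover $\|h-h_1\|\le\sqrt M+\sqrt{M/2}\le\sqrt{3M}$.

Near $c_j$ the function $U=-Bh_1$ is holomorphic, so the finiteness of $\int|U|^2e^{-\Psi}$ forces $Bh_1(c_j)=0$. This says that $h_1$ is orthogonal to $e^{-(y-c_j)^2/2}$. Hence $h_1$ is orthogonal to $G$, and
$$\|h\|^2=|\langle h-h_1,G\rangle|\le\sqrt{3M}\,\|G\|\le\big(\tfrac32e^{-s^2}\big)^{1/2}\|h\|\,\|G\|.\qquad\square$$

Integrating over $s$ gives $\|G'\|\le(\sqrt{2k}+5)\|G\|$. The term $\sqrt{2k}$ is asymptotically sharp. Indeed, the span of $e_0,\dots,e_{k-1}$ consists of limits of such combinations, and on it the supremum of $\|G'\|/\|G\|$ is asymptotic to $\sqrt{2k}$.

We can now state the main result. At $\alpha=0$, the formulas below are read as limits.

**Theorem 3** *Let $X$ be $N(0,1)$.*

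*(a) For $p\ge1/2$, as $\alpha+k\to\infty$ in any manner,*
$$V_k(p)\sim\sqrt{\frac2\pi}\;\frac1\alpha\arctan\frac\alpha{\sqrt{2k}} .$$

*(b) Fix $0\le\alpha_1<\alpha_2$. Let $D$ be the supremum of $\min_{[\alpha_1,\alpha_2]}f_0$ over finite mixtures $f_0$ of unit-variance normal densities. Then, as $k\to\infty$,*
$$\inf_{\text{designs with at most }k\text{ twists}}\ \sup_{\alpha_1\le\alpha\le\alpha_2}\sigma^2\sim\frac1{\pi D\sqrt{2k}} .$$

**Proof:** Put
$$A(\omega)=\int_{|\xi|>\omega}\frac{d\xi}{2\pi(\alpha^2+\xi^2)}=\frac1{\pi\alpha}\arctan\frac\alpha\omega .$$
Then $A(\omega)\ge1/(\pi(\alpha+\omega))$, and $A(\lambda\omega)\ge A(\omega)/\lambda$ for $\lambda\ge1$. Since $\|a\|^2\le2/(1+\alpha)$, we have $\|a\|^2=O(\omega A(\omega))$ for $\omega\ge1$. All $O$ and $o$ terms below are uniform in $\alpha\ge0$.

*Step 1: splitting $a$.* Fix a small $\delta>0$. Take a smooth even $\kappa:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes off $[-1-\delta,1+\delta]$. Write $a=a_0+a_1$, where $\hat a_0(\xi)=\kappa(\xi/\omega)\hat a(\xi)$.

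With $\zeta=\alpha+i\xi$, integration by parts gives
$$\sqrt{2\pi}\,\hat a=\zeta^{-1}(1+O(|\zeta|^{-2})),\qquad \hat a'=O(|\zeta|^{-2}).$$
Hence, as $\omega\to\infty$,
$$\frac{1-o(1)}{1+\delta}A(\omega)\le\|a_1\|^2\le(1+o(1))A(\omega),\qquad\|ya_1\|^2=O(\omega^{-2}A(\omega)).\tag{6}$$
The law proportional to $a^2$ decreases stochastically in $\alpha$, so its moments are bounded. Differentiating $\hat a_0$ twice therefore gives
$$\|y^2a_0\|=O(\|a\|).\tag{7}$$

*Step 2: lower bound.* We claim that for each $\epsilon>0$, once $k$ is large, every design with at most $k$ twists satisfies
$$\sigma^2\ge\frac{(1-\epsilon)A(\sqrt{2k})}{\tilde f(\alpha)+\epsilon}\quad\text{for all }\alpha\ge0.\tag{8}$$

Take $\omega=(1+\delta)\sqrt{2k}$. We need only consider those $G$ for which the integral in (4) is at most $A(\sqrt{2k})/\epsilon$. Since $\tilde f\le1$, these satisfy $\|G\|^2=O(\omega A(\omega))$.

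The transform $\hat a_1$ vanishes on $[-\omega,\omega]$. Theorem 2, applied to $k+1$ Gaussians, shows that $|\langle G,a_1\rangle|/(\|G\|\|a_1\|)$ is exponentially small in $k$. So $\langle G,a_1\rangle=o(\|a_1\|^2)$. Also $\langle a,a_1\rangle\ge\|a_1\|^2$, because $0\le\kappa\le1$.

Next, $|\tilde f'|\le1$ and (6) give
$$\int a_1(y)^2\tilde f(\alpha+y)dy\le(\tilde f(\alpha)+o(1))\|a_1\|^2 .$$
By Cauchy–Schwarz,
$$\int\frac{(a-G)^2}{\tilde f(\alpha+y)}dy\ge\frac{\langle a-G,a_1\rangle^2}{\int a_1^2\tilde f(\alpha+y)dy}\ge\frac{(1-o(1))\|a_1\|^2}{\tilde f(\alpha)+o(1)} .$$
Taking $\delta$ small proves (8).

*Step 3: upper bound.* Fix $\epsilon>0$, $b\ge0$, and a mixture $f_0$ of $k_0$ unit-variance normal densities. We claim that once $k$ is large, for every $z\ge0$ some design with at most $k$ twists satisfies
$$\sigma^2\le\frac{(1+\epsilon)A(\sqrt{2k})}{f_0(\alpha-z)}\quad\text{for all }\alpha\in[z,z+b].\tag{9}$$

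Let $J=\lceil3\sqrt k\rceil$ and $N=k-k_0-2J-1$, so that $N\sim k$. Let $f_1$ be the mixture of $f(\cdot-j)$, $|j|\le J$, with weights proportional to $1/(1+j^2)$. The design gives

- weight $1-2\delta$ to $f_0(\cdot-z)$;
- weight $\delta$ to $f_1(\cdot-z)$;
- total weight $\delta$ to the twists $z+j\eta$, $0\le j<N$, where $\eta>0$ is chosen last.

Write $d=\alpha-z$ and $x=y+d$. With $C$ independent of $k$, $z$, $\alpha$ and $\eta$, the first two components give
$$\frac1{\tilde f(\alpha+y)}\le W(y):=\begin{cases}\dfrac{1+\delta}{(1-2\delta)f_0(d)}+Cy^2,&|x|\le J,\\[2mm] Ce^{x^2/2},&|x|>J.\end{cases}$$

Take $\omega=(1-\delta)\sqrt{2k}/(1+\delta)$. Regard $a_0$ as a function of $x$, and let $G$ be its projection on the span of $e_0(x),\dots,e_{N-1}(x)$.

Under $\rho_{e_n}$, the variable $|w|^2/2$ is gamma distributed with shape $n+1$. For large $N$ and $n\ge N$, it exceeds $N$ with probability at least $1/3$. Distinct monomials are orthogonal on circles centred at 0, so
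$$\|a_0-G\|^2\le3\rho_{a_0}(|w|^2>2N).$$
For large $k$, the disc $|w|^2\le2N$ contains the rectangle $|u|\le\sqrt{\delta k}$, $|\xi|\le(1-\delta/2)\sqrt{2k}$. The transform $\hat a_0$ vanishes for $|\xi|>(1-\delta)\sqrt{2k}$. By (5), (7) and Markov's inequality,
$$\|a_0-G\|^2=O(k^{-2}\|a\|^2)=O(k^{-3/2}A(\omega)).$$
On $|x|\le J$ we have $W=O(k)$. Writing $a-G=a_1+(a_0-G)$ and using (6), we obtain
$$\int_{|x|\le J}(a-G)^2W\,dy\le\frac{1+\delta+o(1)}{(1-2\delta)f_0(d)}A(\omega).$$

For $|x|>J$ we use Mehler's formula,
$$\sum_nr^ne_n(x)^2=(\pi(1-r^2))^{-1/2}\exp\Big(-\frac{1-r}{1+r}x^2\Big).$$
With $r=1/7$ it gives $G^2\le\|a\|^2\,7^ke^{-3x^2/4}$. Since $7<e^{9/4}$, it follows that $\int_{|x|>J}G^2W\,dy=o(A(\omega))$. The same holds with $a$ in place of $G$, because $a^2W\le Ce^{-2\alpha y-y^2/4}I(y>0)$ on this set when $k$ is large.

It remains to replace $G$ by a function allowed in (4). Write $G=Q(x)e^{-x^2/2}$ with $\deg Q<N$. The function $Q((e^{\eta x}-1)/\eta)e^{-x^2/2}$ belongs to the span generated by the twists $z+j\eta$. As $\eta\to0$, it converges to $G$ in $L^2(W)$ by dominated convergence. The convergence is uniform for $\alpha\in[z,z+b]$, since $Q$ stays in a bounded set. Taking $\delta$ small proves (9).

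*Step 4: conclusion.* For $k\to\infty$, part (a) follows from (8) with $\tilde f\le(2\pi)^{-1/2}$, and from (9) with $f_0=f$, $b=0$, $z=\alpha$.

Suppose instead that $k$ is bounded and $\alpha\to\infty$. Then $A(\sqrt{2k})\sim1/(2\alpha)$. The lower bound follows by applying (8) with a large fixed number in place of $k$. The single twist $\theta=\alpha$ with $G=0$ gives $\sigma^2\le\sqrt{2\pi}/(2\alpha)$, which matches it.

For (b), note that $A(\sqrt{2k})\sim1/(\pi\sqrt{2k})$ uniformly on $[\alpha_1,\alpha_2]$. Apply (8) at a point where $\tilde f(\alpha)\le D$, and apply (9) with a nearly optimal mixture. □

Glynn's twist in this example is $\sqrt{2t}=\alpha+o(1)$ as $p\to1$. Taking $G=0$ in (4) and subtracting the negligible term $(1-p)^2/f(\alpha)^2$ gives $V_G\sim\sqrt{2\pi}/(2\alpha)$. Hence
$$\frac{V_k(p)}{V_G(p)}\sim\frac2\pi\arctan\sqrt{\frac tk}\qquad\text{as }p\to1,\text{ uniformly in }k.\tag{10}$$

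The relative variance of the corresponding estimator of $1-p$ is asymptotic to $\alpha^2V_k$. Holding it at a fixed value $r$ therefore takes $k\sim4t^2/(\pi r^2)$ twists.

In part (b), $D=f(b)$ whenever $b=(\alpha_2-\alpha_1)/2\le1$. This follows from $f(b-\theta)+f(b+\theta)=2f(b)e^{-\theta^2/2}\cosh b\theta\le2f(b)$.

The near-optimal designs cluster almost all their twists at one point. They show that the bounds are sharp, but they are badly conditioned, and no claim is made about their behavior for small $n$.

## 4 Asymptotic Analysis for Sums

We turn to Glynn's asymptotic regime. Let $X=Y_1+\dots+Y_m$, where the $Y_i$ are i.i.d. with cumulant generating function $\phi_Y$, and let $p=1-e^{-\beta m}$ for a fixed $\beta>0$. Equation (1) becomes
$$\theta\phi_Y'(\theta)-\phi_Y(\theta)=\beta.\tag{11}$$
The Gaussian shape is now available only locally, so we need a local substitute for Theorem 2. Its proof uses symmetrization and comparison with polynomials, a method due to Borwein and Erdélyi (1996).

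**Lemma** *If $G$ is a real linear combination of at most $r$ functions $e^{\lambda u}$ with $\lambda$ real, then for every $\ell>0$,*
$$G(0)^2\le\frac{2r}\ell\int_{-\ell}^\ell G(u)^2e^{-2ru^2/\ell^2}du .$$

**Proof:** It suffices to prove this with the smaller weight $W(u)=(1-u^2/\ell^2)^{2r}$. Passing to the even part of $G$ preserves $G(0)$ and does not increase $\int G^2W$. So let $G$ lie in the span $\mathcal S$ of $\cosh\lambda_iu$, where $0\le\lambda_1<\dots<\lambda_s$ and $s\le r$. We may assume that $G$ minimizes $\int G^2W$ over $\mathcal S$ subject to $G(0)=1$.

For $j\le s$, put $D_j(u_1,\dots,u_j)=\det[\cosh\lambda_iu_l]_{i,l\le j}$. Expand $\cosh$ in its power series and apply the Cauchy–Binet formula. Schur polynomials have nonnegative coefficients, so
$$D_j=\prod_{i<l}(u_l^2-u_i^2)\;S_j(u_1^2,\dots,u_j^2),$$
where the power series $S_j$ has nonnegative coefficients and a positive constant term.

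By minimality, $G$ is orthogonal in $L^2(W)$ to every member of $\mathcal S$ that vanishes at 0. Suppose that $G$ changed sign in $(0,\ell)$ only at $u_1,\dots,u_j$, with $j\le s-2$. Then $D_{j+2}(u,0,u_1,\dots,u_j)$ would be such a member with exactly the same sign changes, a contradiction.

Thus $G$ has distinct zeros $u_1,\dots,u_{s-1}$ in $(0,\ell)$. Uniqueness of interpolation gives
$$G(u)=\frac{D_s(u,u_1,\dots,u_{s-1})}{D_s(0,u_1,\dots,u_{s-1})},\qquad\text{so}\qquad|G(u)|\ge\prod_i\Big|1-\frac{u^2}{u_i^2}\Big|.$$
Therefore $\int G^2W\ge\int_{-\ell}^\ell Q^2$ for a polynomial $Q$ of degree at most $4r-2$ with $Q(0)=1$.

The Legendre polynomials satisfy $P_{2j}(0)^2\le1/(2j+1)$, and those of odd degree vanish at 0. Expanding $Q$ in them gives $1\le(2r/\ell)\int_{-\ell}^\ell Q^2$. □

**Theorem 4** *Suppose that $Y_1$ has a bounded density, and that (11) has a root $\theta>0$ in the interior of the set where $\phi_Y$ is finite. Let $k=k(m)\ge1$. Then, as $m\to\infty$,*
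$$V_G\sim\frac{\sqrt{2\pi m\phi_Y''(\theta)}}{2\theta},$$
*and $V_k/V_G\to1$ if and only if $k/m\to0$.*

**Proof:** Let $f_\vartheta$ be the density of $X$ under the twist $\vartheta$. We use the local limit theorem (Feller (1971), Section XV.5): after standardization, $f_\vartheta$ converges to the standard normal density in the supremum norm.

This convergence is uniform for $\vartheta$ in a compact neighborhood of $\theta$. Indeed, the twisted densities of $Y_1$ form a compact family in $L^1$, have bounded third moments, and are bounded in $L^s$ for some $s\in(1,2]$. So their characteristic functions are uniformly bounded away from 1 in modulus outside any neighborhood of 0, and a fixed power of them has bounded integral. These are the estimates that the usual Fourier proof needs.

Put $\mu=\phi_Y'(\theta)$ and $d_m=(2\pi m\phi_Y''(\theta))^{-1/2}$. By (11),
$$P(X>m\mu+y)=(1-p)e^{-\theta y}\int_0^\infty e^{-\theta u}f_\theta(m\mu+y+u)du .$$
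Taking $y=\pm m^{1/4}$ shows that $|\alpha-m\mu|\le m^{1/4}$ for large $m$. Hence $f_\theta(\alpha+y)/d_m$ is bounded and converges pointwise to 1.

Let $\tilde E$ denote expectation under the twist $\theta$. Put $Z=X-\alpha$ and $a(y)=e^{-\theta y}I(y>0)$. Then
$$V_G=\frac{\tilde Ea(Z)^2-(\tilde Ea(Z))^2}{f_\theta(\alpha)^2}\sim\frac1{2\theta d_m},$$
which is the first assertion.

*Sufficiency.* Let $k=o(m)$, and let $\Lambda$ be the Legendre transform of $\phi_Y$. Every design satisfies $q(x)\le e^{m\Lambda(x/m)}$. For $x/m$ near $\mu$, we also have $f(x)=e^{-m\Lambda(x/m)}f_{\Lambda'(x/m)}(x)$, and $x$ is the mean of $f_{\Lambda'(x/m)}$.

Put $\vartheta=\Lambda'(\alpha/m)$, so that $\vartheta\to\theta$. A Taylor expansion of $\Lambda$ and the local limit theorem give constants $c,C>0$ such that
$$\frac{f(\alpha+y)}{q(\alpha+y)f(\alpha)^2}\ge\frac{e^{-2\vartheta y}W_m(y)}{d_m},\qquad|y|\le cm .$$
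Here $W_m$ does not depend on the design, $W_m\to1$ uniformly on bounded sets, and $W_m(y)\ge ce^{-Cy^2/m}$. By (3),
$$d_mV_k\ge\inf_G\int_{|y|\le cm}\big(e^{-\vartheta y}I(y>0)-G(y)\big)^2W_m(y)\,dy,\tag{12}$$
where $G$ ranges over all combinations of $r=k+1$ real exponentials.

We need only consider those $G$ for which this integral is at most $1/\theta$. For them, $\int_{|y|\le cm}G^2e^{-Cy^2/m}dy=O(1)$.

Fix $M>0$. For $y_0\in[0,M]$, apply the Lemma to $G(y_0+\cdot)$ with $\ell=\sqrt{rm/C}$, which is $o(m)$. Since $(y_0+u)^2\le2u^2+2M^2$, we get
$$\sup_{0\le y_0\le M}G(y_0)^2=O(\sqrt{r/m})\to0 .$$
So (12) gives $\liminf d_mV_k\ge\int_0^Me^{-2\theta y}dy$. Letting $M\to\infty$, and recalling that $V_k\le V_G$, we conclude that $V_k/V_G\to1$.

*Necessity.* Suppose that $k\ge\gamma m$ along a subsequence. Decrease $\gamma>0$ until $\log\tilde Ee^{\pm4\gamma(Y_1-\mu)}\le\gamma$. Let $r$ be the largest odd integer not exceeding $\gamma m$. Let $Q$ be the polynomial of degree $r-1$ given on $[-m,m]$ by
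$$Q(y)=\frac m{ry}\sin\big(r\arcsin(y/m)\big).$$
Up to sign, the sine is the Chebyshev polynomial $T_r(y/m)$.

Use the twists $\theta+j\eta$, $0\le j<r$, with almost all the weight on $\theta$. For each real $\lambda$, the function $\lambda e^{\theta Z}Q((e^{\eta Z}-1)/\eta)$ lies in $\mathcal C$. Letting $\eta\to0$ and optimizing $\lambda$ gives
$$V_k\le\frac1{f_\theta(\alpha)^2}\left(\tilde Ea(Z)^2-\frac{(\tilde Ea(Z)Q(Z))^2}{\tilde EQ(Z)^2}\right).$$

For $|y|>m$ we have $Q(y)^2\le(2|y|/m)^{2r}\le e^{2\gamma|y|}$. Hence
$$\tilde E[Q(Z)^2;|Z|>m]\le e^{-2\gamma m}\tilde Ee^{4\gamma|Z|}\le e^{-\gamma m+o(m)} .$$
On $[-m,m]$ we have $|Q(y)|\le\min(1,m/(r|y|))$, and $Q(y)\to\sin(\gamma y)/(\gamma y)$ pointwise. By dominated convergence,
$$\tilde Ea(Z)Q(Z)\sim\frac{d_m}\gamma\arctan\frac\gamma\theta,\qquad\tilde EQ(Z)^2\sim\frac{\pi d_m}\gamma .$$
Along the subsequence, therefore,
$$\limsup\frac{V_k}{V_G}\le1-\frac{2\theta}{\pi\gamma}\arctan^2\frac\gamma\theta<1.\qquad\square$$

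Under the assumptions of Theorem 4, Glynn's estimator is thus optimal, including its leading constant, among all the combinations of $o(m)$ twists described in Section 2. When $k/m\to\gamma>0$ and the summands are normal, (10) gives the limiting ratio $(2/\pi)\arctan\sqrt{\beta/\gamma}$. For other summands, the value of this limit is not determined here.
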